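# When Defaults Determine Recovery Rates in Financial Networks with Credit Default Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact clearing in non-degenerate financial networks with debt contracts and credit default swaps, where a defaulting bank retains a fixed rational fraction $\alpha$ of its external assets and $\beta$ of its incoming payments. We ask whether the set of defaulting banks determines the recovery rates. It does so in every network if and only if $\beta=0$ and $\alpha\le 1/2$. For all other parameters, every bounded semialgebraic set defined over $\mathbb Q$ is, up to translation and scaling, a projection of the clearing vectors that share one default set. For $\beta>0$ and $\alpha\le\beta$, the smallest default set that fails to determine the rates has $\lfloor1/\beta\rfloor$ or $\lfloor1/\beta\rfloor+1$ banks. We then classify three decision problems: whether a bank can survive, whether it can default, and, when $(\alpha,\beta)\ne(1,1)$, whether a clearing vector exists. They are NP-complete for $\alpha=\beta=0$, complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ for $\beta=0<\alpha\le1/2$, and $\exists\mathbb R$-complete otherwise. This resolves two open problems of Dohn, Hansen and Klinkby.

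## 1 Introduction

The outcome of a financial crisis has a discrete part, namely which banks fail, and a continuous part, namely how much each failed bank pays its creditors. In the model of Eisenberg and Noe [6] both are described by a *clearing recovery rate vector*. Rogers and Veraart [15] added default costs, so that a failed bank distributes only a fraction $\alpha$ of its external assets and a fraction $\beta$ of the payments it receives. With debt contracts only and $\beta<1$, the discrete part determines the continuous part through a nonsingular linear system. The standard clearing algorithms accordingly search for the right set of defaulting banks.

Schuldenzucker, Seuken and Battiston [19] extended the model by credit default swaps (CDSs). A network may then have no clearing vector, or several with different defaults. The same authors showed that deciding existence is NP-hard with default costs, and that approximate clearing is PPAD-complete without them [18]. Still without default costs, Ioannidis, de Keijzer and Ventre proved that exact clearing is FIXP-complete [10]. The range of hard approximation errors was enlarged in [11, 5], and sharp thresholds were found by Čertík [3].

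The work closest to ours is that of Dohn, Hansen and Klinkby [5]. They proved $\exists\mathbb R$-completeness of deciding whether a bank can survive when $\alpha=\beta=1$, and of deciding whether a clearing vector exists when $\alpha<1$ and $\beta=1$. Their reductions start from a small network with a continuum of clearing vectors, which plays the role of a real variable. They observed that this network and their arithmetic gadgets stop working when $\beta<1$, and left that case open. They also left open the exact complexity of deciding whether a bank can default.

The failure of these gadgets suggests a structural question. Default costs damp the payments of failed banks, so they might remove continuous ambiguity altogether. *For which default costs does the set of defaulting banks determine the recovery rates?* Papp and Wattenhofer [14] gave a continuum of clearing vectors with a common default set for $\alpha=\beta=1$. Schuldenzucker et al. [18] proved that finding an approximate default set is already hard, by recovering the values in their particular construction through linear programming. We are not aware of work on how the answer depends on $\alpha$ and $\beta$.

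We show that the default set always determines the recovery rates exactly when $\beta=0$ and $\alpha\le1/2$. For every other choice of parameters, the clearing vectors with one default set can realize any bounded semialgebraic set defined over $\mathbb Q$, up to projection and rescaling. Two different mechanisms are responsible. When $\beta>0$, a long chain of failed banks amplifies changes in recovery rates even though the payments along it shrink. Many defaults are needed for this: if $\alpha\le\beta$, the smallest default set that leaves the rates undetermined has $\lfloor1/\beta\rfloor$ or $\lfloor1/\beta\rfloor+1$ banks. When $\alpha>1/2$, CDS liabilities alone produce a continuum of clearing vectors, parametrized by an arc of a cubic curve.

The same boundary governs computational complexity. We classify the three decision problems of [5] for all fixed rational $\alpha$ and $\beta$, together with the problem of verifying a proposed default set. When $\beta>0$ or $\alpha>1/2$, all of them are $\exists\mathbb R$-complete, apart from the trivial existence problem at $\alpha=\beta=1$. When $\beta=0<\alpha\le1/2$, verifying a default set is equivalent to PosSLP, the problem of finding the sign of an arithmetic circuit, and the other three problems are complete for $\mathrm{NP}^{\mathrm{PosSLP}}$.

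## 2 Preliminaries

### 2.1 Complexity Classes

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. Hardness and completeness refer to polynomial-time many-one reductions. We reduce from the following problem.

**Proposition 1** (Schaefer [16, Lemma 3.9]; see also [5, Proposition 1]). *It is $\exists\mathbb R$-hard to decide whether a system of quadratic equations with integer coefficients has a solution in $[-1,1]^n$.*

An *arithmetic circuit* uses the operations $+,-,\times$ and the constant $1$. The problem PosSLP asks whether a circuit without inputs computes a positive integer. Allender et al. [2, Proposition 1.1] proved that $\mathrm P^{\mathrm{PosSLP}}$ is the class of languages decidable in polynomial time when exact arithmetic and comparisons of rational numbers have unit cost. We have $\mathrm{NP}\subseteq\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\exists\mathbb R$. Neither inclusion is known to be strict; see [17] for a discussion.

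We also need a separation bound. It follows from Theorem 1 of Jeronimo, Perrucci and Tsigaridas [12], applied to a connected component on which the minimum is attained.

**Proposition 2.** *There is a polynomial $\pi$ with the following property. Let $X\subseteq\mathbb R^n$ be nonempty, compact, and defined by polynomial equations and non-strict inequalities, and let $g$ be a polynomial. Suppose that all these polynomials have degree at most $4$, rational coefficients, and total encoding length $L$. Then $\min_X g$ is either $0$ or at least $2^{-2^{\pi(L)}}$ in absolute value.*

### 2.2 Financial Networks

**Banks and Contracts.** A network has a finite set $N$ of banks, and bank $i$ has external assets $e_i\ge0$. For distinct $i,j,k$, bank $i$ may write to bank $j$ a debt contract of notional $c_{i,j}\ge0$ and a CDS on the reference bank $k$ of notional $c_{i,j}^k\ge0$. All these numbers are rational. As in [5], networks are assumed to be *non-degenerate*: each bank has positive external assets or writes a debt contract of positive notional.

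**Clearing Recovery Rates.** For $r\in[0,1]^N$, the liabilities, incoming payments and assets are
$$l_{i,j}(r)=c_{i,j}+\sum_k c_{i,j}^k(1-r_k),\qquad l_i(r)=\sum_j l_{i,j}(r),$$
$$p_i(r)=\sum_j r_j\,l_{j,i}(r),\qquad a_i(r)=e_i+p_i(r).$$
We fix rational parameters $\alpha,\beta\in[0,1]$ and put $\gamma=\max(\alpha,\beta)$. The vector $r$ is a *clearing vector* if for every $i$,
$$r_i=\begin{cases}1&\text{if }a_i(r)\ge l_i(r),\\[2pt] \dfrac{\alpha e_i+\beta p_i(r)}{l_i(r)}&\text{if }a_i(r)<l_i(r).\end{cases}$$
In the first case bank $i$ is *solvent*, and in the second it *defaults*. A defaulting bank has $r_i<\gamma$ if $\gamma>0$, and $r_i=0$ if $\gamma=0$. The *default set* of $r$ is thus $\{i:r_i<1\}$. For $\alpha=\beta=1$ a clearing vector always exists [19, 5].

**Definition 1.** A set $D\subseteq N$ is *indeterminate* if it is the default set of two distinct clearing vectors. The parameters $(\alpha,\beta)$ are *rigid* if $\beta=0$ and $\alpha\le1/2$, and *flexible* otherwise.

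**Source and Sink Banks.** Our constructions contain a sink $t$, which has external assets $1$ and writes no contracts. They also contain a source $s$, which writes a debt of $1$ to $t$ and has external assets exceeding the total notional it writes. Both are always solvent. Every bank we construct, except the sink, writes a debt contract of positive notional.

Let $B(r)$ be a nonnegative rational combination of $1$ and the losses $1-r_k$ of other banks. We say that a bank *owes* $B$ if it writes to $t$ a debt and CDSs with total liability $B(r)$. It *receives* $B$ if it holds such contracts written by $s$.

### 2.3 Computation by Financial Networks

We use two kinds of banks that read the rates of other banks. They deal only with $s$ and $t$, so adding them does not affect the banks they read.

**Test Banks.** Let $A(r)$ be an affine function of the recovery rates with rational coefficients. Write $A=A^+-A^-$, where $A^+$ and $A^-$ are nonnegative combinations of $1$ and the losses, with positive constant terms. The *test bank for $A\ge0$* has no external assets, receives $A^+$ and owes $A^-$. It is solvent if and only if $A(r)\ge0$. If $\beta=0$, its rate is always $0$ or $1$.

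**Reciprocal Banks.** Assume $\gamma>0$. A *signal* is a rational convex combination of recovery rates and the constants $0$ and $1$. The *reciprocal bank* of a signal $y$ owes $1+(1-y)$ and has assets $1/2$. These assets are external if $\alpha\ge\beta$, and are received from $s$ otherwise. The bank always defaults, and its rate is
$$\varphi(y)=\frac{\gamma}{2(2-y)}.$$
On $[0,1]$ we have $0<\varphi'\le1/2$ and $0<\varphi''(y)=\gamma/(2-y)^3\le1$.

**Products.** A *pair* $y=(y^+,y^-)$ of signals has the *value* $\langle y\rangle=y^+-y^-$. Using four reciprocal banks, we define the pair $y*z$ by
$$(y*z)^{+}=\tfrac12\varphi\Big(\tfrac{y^++z^+}2\Big)+\tfrac12\varphi\Big(\tfrac{y^-+z^-}2\Big),\qquad (y*z)^{-}=\tfrac12\varphi\Big(\tfrac{y^++z^-}2\Big)+\tfrac12\varphi\Big(\tfrac{y^-+z^+}2\Big).$$

**Lemma 1.** *Let $\gamma>0$.*

1. *If $y^\pm$ and $z^\pm$ lie in an interval $I\subseteq[0,1]$, then $\langle y*z\rangle=\frac18\varphi''(\xi)\langle y\rangle\langle z\rangle$ for some $\xi\in I$.*
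2. *For $m\ge1$ there is a network of $O(m)$ reciprocal banks with a unique clearing vector and a pair $\zeta$ satisfying $0<\langle\zeta\rangle\le2^{-2^m}$.*

*Proof.* We have
$$\langle y*z\rangle=\frac18\int_{y^-}^{y^+}\!\!\int_{z^-}^{z^+}\varphi''\Big(\frac{a+b}2\Big)\,db\,da,$$
so part 1 follows from the mean value theorem. For part 2, start with the pair $(1,0)$ and apply $y\mapsto y*y$ a total of $m$ times. The final value is positive and at most $8^{-(2^m-1)}\le2^{-2^m}$. ∎

## 3 Default Sets and Recovery Rates

Our first theorem is a dichotomy. A semialgebraic set is *defined over $\mathbb Q$* if it is a finite Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 1.**

1. *If $(\alpha,\beta)$ is rigid, then no network has an indeterminate default set.*
2. *If $(\alpha,\beta)$ is flexible, there are rationals $\rho,\eta>0$ with the following property. For every semialgebraic set $S\subseteq[-1,1]^n$ defined over $\mathbb Q$, there are a network, banks $u_1,\dots,u_n$ and a set $D$ such that*
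$$\{(r_{u_1},\dots,r_{u_n}): r\text{ is clearing with default set }D\}=\{(\rho+\eta z_1,\dots,\rho+\eta z_n):z\in S\}.$$

In particular, a network has at most $2^{|N|}$ clearing vectors when the parameters are rigid. Our second theorem shows how this finiteness is lost as $\beta$ moves away from $0$.

**Theorem 2.** *Every indeterminate default set $D$ satisfies $(|D|+1)\gamma>1$. Conversely, if $\beta>0$ and $d>1/\beta$ is an integer, then some network has an indeterminate default set of size $d$. Hence, for $\beta>0$ and $\alpha\le\beta$, the least size of an indeterminate default set is $\lfloor1/\beta\rfloor$ or $\lfloor1/\beta\rfloor+1$.*

Thus no gadget of bounded size can supply a continuum of clearing vectors for all flexible parameters. We do not determine the least size when $\alpha>\beta$.

### 3.1 Input Gadgets

The main step towards Theorem 1 is the construction of a real variable.

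**Lemma 2** (Input gadget). *Let $(\alpha,\beta)$ be flexible. There are a network, a bank $u$ and rationals $\rho,\eta>0$ such that for every $z\in[-1,1]$, some clearing vector has $r_u=\rho+\eta z$ and default set $N\setminus\{s,t\}$.*

It suffices to obtain all values of $r_u$ in a neighborhood of a rational $\rho$. We give one construction for $\beta>0$ and another for $\alpha>1/2$.

*Proof for $\beta>0$.* Put $\rho=\beta/2$ and
$$g(y)=\frac{(2-\rho)y}{2-y}.$$
Then $g(\rho)=\rho$ and $g'(\rho)=2/(2-\rho)>1$. Choose $n$ such that $K=g'(\rho)^n>(1-\rho)/\rho$, and put $m_j=(\beta/(2-\rho))^j$.

The network consists of $s$, $t$ and two chains $u_0,\dots,u_n$ and $u'_0,\dots,u'_n$ of banks without external assets. The first chain has the following contracts.

- For $0\le j\le n$, bank $u_j$ writes a debt of notional $m_j$ to $u_{j+1}$, or to $t$ if $j=n$.
- For $1\le j\le n$, bank $u_j$ also writes a CDS on $u_{j-1}$ of notional $m_j$ to $t$.
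- Bank $u_0$ receives $\frac1\beta\big(\rho-\frac{1-\rho}K\big)+\frac1{\beta K}(1-r_{u'_n})$. The constant term is positive by the choice of $K$.

The second chain is defined in the same way, with primed and unprimed banks exchanged.

For $j\ge1$, bank $u_j$ is paid $m_{j-1}r_{u_{j-1}}$ and has total liability $m_j(2-r_{u_{j-1}})$. The equations for defaulting banks in the first chain are therefore
$$r_{u_j}=g(r_{u_{j-1}})\quad(1\le j\le n),\qquad r_{u_0}=\rho-\frac{r_{u'_n}-\rho}{K}.\tag{1}$$
Let $g^j$ denote the $j$-th iterate of $g$, and put $T(y)=\rho-(g^n(y)-\rho)/K$. This is a Möbius transformation with $T(\rho)=\rho$ and $T'(\rho)=-1$. It thus has the form $T(\rho+z)=\rho-z/(1+cz)$ for a constant $c$, and substitution shows that $T(T(y))=y$.

Consequently, for every $y$ near $\rho$, the rates $r_{u_j}=g^j(y)$ and $r_{u'_j}=g^j(T(y))$ satisfy (1) and its counterpart for the second chain. All these rates are near $\rho$, so they lie in $(0,\beta)$. Each bank $i$ in the chains then has $a_i/l_i=r_i/\beta<1$ and does default. We take $u=u_0$. ∎

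*Proof for $\alpha>1/2$.* Choose a rational $\rho\in(1/2,\alpha)$ and an integer $k\ge1$ with $1+1/k<\rho/(1-\rho)$. Put $m_j=(k+j)/(k+j-1)$ for $1\le j\le k$. These numbers are smaller than $\rho/(1-\rho)$, and their product is $2$. We call $\xi_v=r_v/\rho-1$ the *normalized rate* of a bank $v$.

Let $y$ be the rate of a bank or the average of two rates, let $\xi=y/\rho-1$, and let $\varepsilon\ge0$ be rational. A *link* with gain $m\in\{m_1,\dots,m_k\}$ and input $\xi-\varepsilon$ is a bank that has external assets $\rho/\alpha<1$, holds no contracts, and owes
$$1-m(\xi-\varepsilon)=\Big(1+m\varepsilon-m\frac{1-\rho}\rho\Big)+\frac m\rho(1-y).$$
Both coefficients on the right are positive. If its input $z=\xi-\varepsilon$ is near $0$, the link defaults and has normalized rate $\psi_m(z)=mz/(1-mz)$.

A *chain* consists of links with gains $m_1,\dots,m_k$, where each link after the first has the normalized rate of its predecessor as input. Since $1/\psi_m(z)=1/(mz)-1$, a chain whose first input is $z$ ends with the normalized rate
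$$\Psi(z)=\frac{2z}{1-2cz}$$
for a rational constant $c>0$. Note that $1+c\Psi(z)=1/(1-2cz)$.

The network has six chains, ending in banks $u_1,u_2,u_3,u_1',u_2',u_3'$. For $\{i,j,h\}=\{1,2,3\}$, the chain ending in $u'_i$ has first input $(\xi_{u_j}+\xi_{u_h})/2-\varepsilon$. The chain ending in $u_i$ has first input $(\xi_{u'_j}+\xi_{u'_h})/2-\varepsilon$. Put $X_i=1+c\,\xi_{u_i}$, $X'_i=1+c\,\xi_{u'_i}$ and $A=3+2c\varepsilon$. The equations for defaulting banks become
$$X'_i=\frac1{A-X_j-X_h},\qquad X_i=\frac1{A-X'_j-X'_h}.\tag{2}$$
They hold whenever $X'_i=1/X_i$ for all $i$ and
$$X_1+X_2+X_3=\frac1{X_1}+\frac1{X_2}+\frac1{X_3}=A.\tag{3}$$

Take a rational $q>1$, and choose $\varepsilon>0$ such that $A=1+q+1/q$. Given $X_1$, condition (3) holds if $X_2$ and $X_3$ are the roots of
$$z^2-(A-X_1)z+\frac{A-X_1}{A-1/X_1}.$$
For $X_1=1$ these roots are $q$ and $1/q$. As they are distinct, the roots remain real and close to these values for all $X_1$ near $1$.

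Finally, fix $q$ sufficiently close to $1$. For all $X_1$ near $1$, the input of every link is then close to $0$, so every link does default. We obtain clearing vectors in which $r_{u_1}$ takes every value near $\rho$, and we take $u=u_1$. ∎

### 3.2 Polynomial Inequalities in Financial Networks

With real variables available, we can guess the results of arithmetic operations and let test banks check them. Expressing squares through reciprocals is an idea of Abrahamsen, Adamaszek and Miltzow [1].

**Proposition 3.** *Let $(\alpha,\beta)$ be flexible, and let $\rho,\eta$ be as in Lemma 2. Given a finite system of inequalities $P(z)\ge0$ and $P(z)>0$ with rational coefficients, one can construct a network with banks $u_1,\dots,u_n$ and disjoint sets $T_\ge,T_>$ of test banks such that the following hold.*

1. *For each solution $z\in[-1,1]^n$, there is a clearing vector with $r_{u_i}=\rho+\eta z_i$ for all $i$, whose solvent banks are exactly $T_\ge\cup\{s,t\}$.*
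2. *If all banks of $T_\ge$ are solvent and all banks of $T_>$ default in a clearing vector $r$, then $z_i=(r_{u_i}-\rho)/\eta$ defines a solution in $[-1,1]^n$.*

*For bounded degree, the construction takes polynomial time. If there are no strict inequalities, then $T_>=\emptyset$.*

*Proof.* To *impose* an affine inequality means to add its test bank to $T_\ge$. An affine equation is imposed as two inequalities.

For each variable $z$ we take a copy of the input gadget, identify $z$ with $(r_u-\rho)/\eta$, and impose $-1\le z\le1$. We also add the reciprocal bank of $r_u$. Its rate is
$$\frac{\gamma}{2(2-\rho)}\,h(z),\qquad\text{where }h(z)=\frac1{1-\theta z}\text{ and }\theta=\frac{\eta}{2-\rho}.$$
Here $0<\theta<1$, since $\rho+\eta<1$. We can now impose any affine condition on the variables and their images under $h$.

To enforce $y=z^2$, introduce variables $z'$ and $y'$ and impose
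$$z'=-z,\qquad y'=\theta y,\qquad h(z)+h(z')=2h(y').$$
We have $h(z)+h(-z)=2h(\theta z^2)$, and $h$ is injective on $[-1,1]$. These conditions can therefore be met exactly when $y=z^2$. Products are obtained from
$$yz=\Big(\frac{y+z}2\Big)^2-\Big(\frac{y-z}2\Big)^2.$$
All auxiliary values lie in $[-1,1]$.

In this way we introduce a variable for every monomial of the system, which makes each $P$ an affine function of the rates. We impose the inequalities $P\ge0$. For each inequality $P>0$ we add the test bank for $-P\ge0$ to $T_>$.

Part 2 holds by construction. For part 1, use Lemma 2 to give every variable its intended value. The rates of the reciprocal banks and test banks are then determined, and the solvent banks are as stated. ∎

### 3.3 Proof of Theorem 1

Let $\beta=0$ and $\alpha>0$, and consider a clearing vector with default set $D$. Banks outside $D$ have rate $1$, and banks in $D$ without external assets have rate $0$. Let $E=\{i\in D:e_i>0\}$. After substituting the known rates, the rates on $E$ satisfy
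$$r_iL_i(r)=f_i\quad(i\in E),\qquad\text{where }L_i(r)=b_i-\sum_{k\in E}c_{ik}r_k.\tag{4}$$
Here $L_i$ is the total liability of $i$. The constants satisfy $f_i=\alpha e_i>0$, $c_{ik}=\sum_jc_{i,j}^k\ge0$ and $b_i\ge\sum_{k\in E}c_{ik}$.

**Lemma 3.** *A system (4) with $f_i>0$, $c_{ik}\ge0$ and $b_i\ge\sum_kc_{ik}$ has at most one solution in $[0,1/2]^E$.*

*Proof.* Suppose that $r\ne r'$ are two solutions. Both are positive. Let $\lambda>1$ be the largest of the ratios $(1-r_k)/(1-r'_k)$ and their reciprocals. By symmetry we may assume $\lambda=(1-r_i)/(1-r'_i)$, so that $r_i<r'_i$.

Since $L_i$ is a nonnegative combination of $1$ and the losses, we have $r'_i/r_i=L_i(r)/L_i(r')\le\lambda$. This says that $r'_i(1-r'_i)\le r_i(1-r_i)$, which is impossible because $z(1-z)$ is strictly increasing on $[0,1/2]$. ∎

For $0<\alpha\le1/2$, all defaulting banks have rates below $1/2$, so Lemma 3 gives part 1 of the theorem. For $\alpha=0$ they all have rate $0$, and part 1 is immediate.

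For part 2, write $S=S_1\cup\dots\cup S_m$, where each $S_j$ is defined by a conjunction of strict and non-strict polynomial inequalities. Introduce variables $y_1,\dots,y_m$ with $y_j^2=y_j$ and $\sum_jy_j=1$. Replace each inequality $P\ge0$ of $S_j$ by $y_jP\ge0$, and each inequality $P>0$ by $y_jP+1-y_j>0$. The solution set of the resulting system projects onto $S$. Now apply Proposition 3 and take $D=N\setminus(T_\ge\cup\{s,t\})$. ∎

### 3.4 Proof of Theorem 2

**Lower Bound.** Let $r\ne r'$ be clearing vectors with default set $D$, and let $d=|D|$. Then $d\ge1$ and $\gamma>0$. The claim is immediate if $\gamma=1$, so assume $\gamma<1$. The argument is a contraction estimate in Hilbert's projective metric.

Put $x_0=1$ and $x_k=1-r_k$ for $k\in D$, and define $x'$ from $r'$ in the same way. Every liability $l_{i,j}$, and every constant $e_i=e_ix_0$, is a linear form in $x$ with nonnegative coefficients. For $i\in D$ the clearing condition reads
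$$r_il_i-\beta\sum_{j\in D}r_jl_{j,i}=\alpha e_i+\beta\sum_{j\notin D}l_{j,i}.\tag{5}$$
Regard (5) as a linear system in $(r_i)_{i\in D}$. Its matrix is the reduced Laplacian of the directed graph on $D\cup\{0\}$ with arc weights
$$w_{j,i}=\beta l_{j,i},\qquad w_{j,0}=(1-\beta)\sum_{i\in D}l_{j,i}+\sum_{i\notin D}l_{j,i}\qquad(i,j\in D).$$
It is nonsingular because $w_{j,0}\ge(1-\beta)l_j>0$.

By the all minors matrix tree theorem [4], the determinant and the cofactors of this matrix are homogeneous polynomials in the weights with nonnegative coefficients, of degrees $d$ and $d-1$. Cramer's rule therefore gives
$$r_i=\frac{P_i(x)}{P_0(x)},\qquad r'_i=\frac{P_i(x')}{P_0(x')},$$
where each $P_i$ is zero or homogeneous of degree $d$ with nonnegative coefficients. Let $D^+=\{i\in D:P_i\ne0\}$. On $D\setminus D^+$ both vectors vanish, and on $D^+$ both are positive.

Put $\lambda_k=\log(x_k/x'_k)$ for $k\in D\cup\{0\}$, and let $\Lambda=\max_k\lambda_k-\min_k\lambda_k$. Since $\lambda_0=0$ and $r\ne r'$, we have $\Lambda>0$. For $i\in D^+\cup\{0\}$, the number $\log(P_i(x)/P_i(x'))$ lies between $d\min_k\lambda_k$ and $d\max_k\lambda_k$. Hence the numbers $\mu_0=0$ and $\mu_i=\log(r'_i/r_i)$, for $i\in D^+$, lie in an interval of length $d\Lambda$.

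For $i\in D^+$ we have
$$\lambda_i=\int_{r_i}^{r'_i}\frac{dz}{1-z},\qquad\mu_i=\int_{r_i}^{r'_i}\frac{dz}z.$$
As $r_i,r'_i<\gamma$, it follows that $\lambda_i=\theta_i\mu_i$ with $0\le\theta_i<\gamma/(1-\gamma)$. All other $\lambda_k$ are zero. Thus
$$\Lambda\le\Big(\max_i\theta_i\Big)\Big(\max_i\mu_i-\min_i\mu_i\Big)<\frac{\gamma}{1-\gamma}\,d\Lambda,$$
which gives $(d+1)\gamma>1$.

**Upper Bound.** Let $d>1/\beta$, so that $d\ge2$. Choose a rational $\varepsilon>0$ such that $z_0=(1+\varepsilon)/d$ lies in $(\varepsilon,\beta)$. The function $z(1+\varepsilon-z)^{d-1}$ has a strict local maximum at $z_0$. It therefore takes some rational value $\kappa>0$ at two different points of $(\varepsilon,\beta)$.

Put $m_j=(\beta\varepsilon)^{j-1}$, and take banks $v_1,\dots,v_d$ without external assets. Bank $v_1$ receives $\kappa/\beta$, and bank $v_d$ owes $m_d$. For $j<d$, bank $v_j$ writes a debt of notional $\varepsilon m_j$ to $v_{j+1}$ and a CDS on $v_d$ of notional $m_j$ to $t$.

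Writing $z=r_{v_d}$, the equations for defaulting banks are
$$r_{v_j}=\frac{\kappa}{(1+\varepsilon-z)^j}\quad(j<d),\qquad z=r_{v_{d-1}}.$$
Both chosen points solve them. Since $z>\varepsilon$, we have $r_{v_1}\le\dots\le r_{v_{d-1}}=z<\beta$, so all $d$ banks do default. ∎

## 4 Completeness Results

We consider four decision problems. In each of them $\alpha$ and $\beta$ are fixed and the input contains a network. The first three are from [5].

- **CDS-HasClearing:** Is there a clearing vector?
- **CDS-CanSurvive:** Is there a clearing vector in which a given bank is solvent?
- **CDS-CanDefault:** Is there a clearing vector in which a given bank defaults?
- **CDS-DefaultSet:** Is a given set $D$ the default set of a clearing vector?

**Theorem 3.** *For all fixed rational $\alpha,\beta\in[0,1]$, the four problems have the following complexity. The only exception is CDS-HasClearing for $\alpha=\beta=1$, where the answer is always yes.*

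| Parameters | CDS-DefaultSet | The other three problems |
|---|---|---|
| $\alpha=\beta=0$ | in P | NP-complete |
| $\beta=0$ and $0<\alpha\le\frac12$ | polynomial-time Turing equivalent to PosSLP | $\mathrm{NP}^{\mathrm{PosSLP}}$-complete |
| $\beta>0$ or $\alpha>\frac12$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

NP-hardness of the existence problem with default costs is due to Schuldenzucker et al. [18]. In the last row, CDS-HasClearing for $\alpha<\beta=1$ and CDS-CanSurvive for $\alpha=\beta=1$ were settled in [5].

### 4.1 Reductions Between the Problems

The next lemma lets us concentrate on CDS-CanSurvive. Its proof adapts the discontinuity gadget of [5] and the infeasibility gadget of [18].

**Lemma 4.** *CDS-CanSurvive reduces to CDS-CanDefault for all $(\alpha,\beta)$. It reduces to CDS-HasClearing whenever $(\alpha,\beta)\ne(1,1)$.*

*Proof.* Let $b$ be the given bank. We add banks that use a new source and sink, so the original network is unaffected.

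Suppose first that $(\alpha,\beta)\ne(1,1)$, and put $\delta=1-(\alpha+\beta)/2>0$. The *gap bank* $v$ of a bank $w$ has external assets $1$, receives $1$, and owes $2+(1-r_w)$. If $w$ is solvent, then $r_v=1$. Otherwise $r_v\le1-\delta$.

For CDS-CanDefault, add the gap bank $v$ of $b$ and the test bank for $1-r_v\ge\delta$. This test bank defaults exactly when $b$ is solvent.

For CDS-HasClearing, add two banks $v$ and $w$. Here $v$ is the gap bank of $w$, and $w$ is the test bank for $(1-r_v)/\delta\ge1-r_b$. If $b$ is solvent, then $r_v=r_w=1$ extends the clearing vector. If $b$ defaults, there is no extension. Indeed, if $w$ were solvent, then $r_v=1$ and the test would fail. If $w$ defaulted, then $1-r_v\ge\delta$ and the test would succeed.

Now let $\alpha=\beta=1$. By non-degeneracy, the clearing vectors are exactly the solutions of
$$0\le r_i\le1,\qquad r_il_i(r)\le a_i(r),\qquad(1-r_i)\big(a_i(r)-r_il_i(r)\big)=0\qquad(i\in N).$$
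This set is nonempty and compact. By Proposition 2, the minimum of $1-r_b$ over it is either $0$ or at least $2^{-2^m}$, for a polynomially bounded $m$. Add the pair $\zeta$ of Lemma 1 and the test bank for $1-r_b\ge\langle\zeta\rangle$. This bank can default exactly when the minimum is $0$. ∎

### 4.2 Evaluating Arithmetic Circuits

For rigid parameters there are no real variables to guess. We instead evaluate circuits approximately, with an error small enough to preserve signs. Representing numbers as differences is a standard device for monotone systems [9], and Miltzow and Schmiermann [13] obtain multiplication from curvature at doubly exponentially small scales. In our setting only the differences can be made that small, so we also keep all signals of a layer close to one another.

When $\beta=0$, a *bit gadget* consists of two banks $w$ and $w'$, where $w$ is the test bank for $r_{w'}\le0$ and $w'$ is the test bank for $r_w\le0$. Its clearing vectors are $(r_w,r_{w'})=(1,0)$ and $(0,1)$. It is a version of the branching gadget in [18, 14].

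**Lemma 5.** *Let $\beta=0<\alpha$. Given arithmetic circuits $C_1,\dots,C_k$ with inputs $y\in\{0,1\}^m$, one can construct in polynomial time a network with banks $v_1,\dots,v_k$ as follows. Its clearing vectors correspond bijectively to the inputs $y$, and $v_j$ is solvent exactly when $C_j(y)>0$. If $m=0$, all banks other than $s,t,v_1,\dots,v_k$ default.*

*Proof.* Take a bit gadget $(w_i,w'_i)$ for each input $y_i$, with $r_{w_i}=y_i$. The rest of the construction is acyclic, and we describe it for one circuit $C$.

Replace $C$ by $2C-1$, so that its output is a nonzero integer. With polynomial overhead, arrange the circuit in layers $0,\dots,T$ of the following form. Layer $0$ contains the inputs and the constants $0$ and $1$. Each later gate computes $ab+cd$, where $a,b,c,d$ are gates of the preceding layer or their negatives. The output is in layer $T$. Put $B_\tau=2^{2^\tau}$ and $\delta=B_T^{-16}$. By induction, the gates of layer $\tau$ have absolute value at most $B_\tau/2$.

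We represent each gate by a pair. By Lemma 1 we can construct a pair $\zeta$ with $0<\langle\zeta\rangle\le\delta$. Write $\zeta*(1,0)=(p,q)$. Then $\zeta*(0,1)=(q,p)$, and $\sigma_0=p-q$ satisfies $0<\sigma_0\le\delta$.

- The constants $1$ and $0$ are represented by $(p,q)$ and $(q,q)$.
- The input $y_i$ is represented by $\big((\zeta*(r_{w_i},r_{w'_i}))^+,\,q\big)$, which is $(p,q)$ if $y_i=1$ and $(q,q)$ otherwise.
- Negation exchanges the two signals of a pair.
- A gate $ab+cd$ is represented by the coordinatewise average of $a*b$ and $c*d$.

All signals of layer $\tau$ lie in the interval $I_\tau$, where $I_0=[q,p]$ and $I_{\tau+1}=\varphi(I_\tau)$. These intervals have length at most $\delta$. Let $\mu_\tau=\min I_\tau$. For $\xi\in I_\tau$ we have
$$1\le\frac{\varphi''(\xi)}{\varphi''(\mu_\tau)}\le(1+\delta)^3\le1+7\delta.$$
Define $\sigma_{\tau+1}=\varphi''(\mu_\tau)\sigma_\tau^2/16>0$. For a gate $g$ of layer $\tau$, let $\hat g$ be the value of its pair divided by $\sigma_\tau$. By Lemma 1, a gate $g=ab+cd$ satisfies
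$$\hat g=(1+\theta)\hat a\hat b+(1+\theta')\hat c\hat d\qquad\text{with }\theta,\theta'\in[0,7\delta].$$

We claim that $|\hat g-g|\le B_\tau^8\delta$ in layer $\tau$. In layer $0$ there is no error. Suppose the claim holds in layer $\tau<T$. The errors there are less than $1$, so $|\hat a|,|\hat b|,|\hat c|,|\hat d|\le B_\tau$. The error in the next layer is then at most
$$4B_\tau^9\delta+14B_\tau^2\delta\le B_\tau^{16}\delta=B_{\tau+1}^8\delta,$$
which proves the claim.

The output thus has error less than $1$, and the value of its pair has the correct sign. We finish by adding the test bank for this value being nonnegative. ∎

### 4.3 Verifying a Default Set

**Proposition 4.** *If $\beta=0$ and $0<\alpha\le1/2$, then CDS-DefaultSet is in $\mathrm P^{\mathrm{PosSLP}}$.*

*Proof.* We give a polynomial-time algorithm with unit-cost arithmetic. Given $D$, fix the rates outside $E$ as in Section 3.3. If $E=\emptyset$, we check the resulting vector directly. Otherwise, $D$ is a default set exactly when (4) has a solution $r^*\in[0,1/2]^E$ for which
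$$\{i:a_i(r^*)<l_i(r^*)\}=D.\tag{6}$$
Scale the equations (4) so that all $f_i,b_i,c_{ik}$ are integers, and let $H$ be the largest of them.

Consider the directed graph on $E$ with an arc $i\to k$ whenever $c_{ik}>0$. Call a vertex $i$ *balanced* if $b_i=\sum_kc_{ik}=4f_i$. Let $C$ be the set of vertices from which no unbalanced vertex can be reached, allowing paths of length $0$. No arc leaves $C$, and the constant vector $1/2$ solves the equations indexed by $C$. By Lemma 3, every solution in $[0,1/2]^E$ equals $1/2$ on $C$. Defaulting banks have rates below $1/2$, so we reject if $C\ne\emptyset$.

Suppose that $C=\emptyset$. Lemma 6 in Appendix A shows that if $r^*$ exists, Newton's method approximates it within $2^{-2^m}$ in $\mathrm{poly}(|E|,\log H)+m$ steps.

Put $Q(r)=\sum_i(r_iL_i(r)-f_i)^2$. Proposition 2 gives a number $\tau=2^{-2^{\ell}}$, with $\ell$ polynomially bounded, that has two properties.

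- If (4) has no solution in $[0,1/2]^E$, then $Q\ge\tau$ on this box.
- If it has a solution $r^*$, necessarily unique, then each $a_i(r^*)-l_i(r^*)$ is $0$ or at least $\tau$ in absolute value.

We compute $\tau$ by repeated squaring. The polynomials $Q$ and $a_i-l_i$ have Lipschitz constants of polynomial bit length on the box. We can therefore choose a polynomially bounded $m$ such that an error of $2^{-2^m}$ changes each of them by less than $\tau/2$.

Run Newton's method for the corresponding number of steps, and reject if a step is undefined. Truncate the result to a point $\tilde r$ of the box, and reject if $Q(\tilde r)\ge\tau$. Neither rejection occurs when $r^*$ exists. Conversely, if we have not rejected, then $r^*$ exists and $\tilde r$ is within $2^{-2^m}$ of it. In that case $a_i(r^*)<l_i(r^*)$ holds exactly when $a_i(\tilde r)-l_i(\tilde r)<-\tau/2$, so we can decide (6). ∎

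### 4.4 Proof of Theorem 3

**Membership.** The clearing conditions form a quantifier-free formula of polynomial size over the reals, so all four problems are in $\exists\mathbb R$. If $\alpha=\beta=0$, the only candidate with default set $D$ is the vector that is $0$ on $D$ and $1$ elsewhere, and it can be checked in polynomial time. Proposition 4 handles CDS-DefaultSet in the second row. In both rows, the other three problems are solved by guessing $D$.

For hardness of those three problems, Lemma 4 shows that it suffices to treat CDS-CanSurvive. We may moreover ask for the solvency of a whole set $U$ of banks, since this is equivalent to the solvency of the test bank for $\sum_{i\in U}(r_i-1)\ge0$.

**The First Row.** Given a CNF formula, take a bit gadget for each variable, whose two banks represent the two literals. For each clause, add the test bank for the sum of its literals being at least $1$. These test banks can all be solvent exactly when the formula is satisfiable.

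**The Second Row.** Lemma 5 with $m=0$ and $k=1$ reduces PosSLP to CDS-DefaultSet, by taking $D=N\setminus\{s,t,v_1\}$.

Next, consider a nondeterministic polynomial-time machine with a PosSLP oracle, and fix its input. Let the bits $y$ describe its nondeterministic choices, its queries and the claimed answers. By padding, we may assume that there is a fixed number of queries, each a straight-line program of the same length $\ell$. We describe a query by selector bits $y_{j,a,b,\circ}$, so that it computes
$$g_0=1,\qquad g_j=\sum_{a,b<j}\ \sum_{\circ\in\{+,-,\times\}}y_{j,a,b,\circ}\,(g_a\circ g_b)\quad(1\le j\le\ell).$$
Its claimed answer $A\in\{0,1\}$ is correct exactly when $(2A-1)(2g_\ell-1)>0$.

A Boolean circuit of polynomial size checks that exactly one selector is $1$ for each instruction, that the queries are those the machine asks given the claimed answers, and that the machine accepts. We convert it to an arithmetic circuit with values in $\{0,1\}$. The machine then accepts exactly when some $y$ makes polynomially many arithmetic circuits positive. By Lemma 5, this is equivalent to the existence of a clearing vector in which all the banks $v_j$ are solvent.

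**The Third Row.** Apply Proposition 3 to a system of quadratic equations from Proposition 1, writing each equation as two non-strict inequalities. The following three statements are then equivalent:

- the system has a solution in $[-1,1]^n$;
- $N\setminus(T_\ge\cup\{s,t\})$ is the default set of a clearing vector;
- all banks of $T_\ge$ are solvent in some clearing vector.

This proves $\exists\mathbb R$-hardness of CDS-DefaultSet and CDS-CanSurvive, and completes the proof. ∎

## References

1. M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. *J. ACM* 69(1), 2022.
2. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.
3. M. Čertík. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.
4. S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3(3), 1982.
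5. S. Dohn, K. A. Hansen, A. Klinkby. Improved hardness results for the clearing problem in financial networks with credit default swaps. arXiv:2409.18717, 2024.
6. L. Eisenberg, T. H. Noe. Systemic risk in financial systems. *Management Science* 47(2), 2001.
7. J. Esparza, S. Kiefer, M. Luttenberger. Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* 39(6), 2010.
8. K. Etessami, A. Stewart, M. Yannakakis. A polynomial time algorithm for computing extinction probabilities of multitype branching processes. *SIAM J. Comput.* 46(5), 2017.
9. K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56(1), 2009.
10. S. D. Ioannidis, B. de Keijzer, C. Ventre. Strong approximations and irrationality in financial networks with financial derivatives. arXiv:2109.06608, 2021.
11. S. D. Ioannidis, B. de Keijzer, C. Ventre. Clearing financial networks with derivatives: From intractability to algorithms. arXiv:2312.05139, 2023.
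12. G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23(1), 2013.
13. T. Miltzow, R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.
14. P. A. Papp, R. Wattenhofer. Default ambiguity: Finding the best solution to the clearing problem. arXiv:2002.07741, 2020.
15. L. C. G. Rogers, L. A. M. Veraart. Failure and rescue in an interbank network. *Management Science* 59(4), 2013.
16. M. Schaefer. Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.
17. M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.
18. S. Schuldenzucker, S. Seuken, S. Battiston. The computational complexity of financial networks with credit default swaps. arXiv:1710.01578, version of 2019.
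19. S. Schuldenzucker, S. Seuken, S. Battiston. Default ambiguity: Credit default swaps create new systemic risks in financial networks. *Management Science* 66(5), 2020.

## A Convergence of Newton's Method

We use the notation of Proposition 4, with $n=|E|$ and $G_i(r)=f_i/L_i(r)$. All norms are $\infty$-norms. Newton's method starts at $r=0$ and repeats the step
$$r\mapsto r+(I-G'(r))^{-1}(G(r)-r).$$
The analysis, in which errors first halve and then square, follows the pattern developed for monotone polynomial systems in [7, 8]. The part specific to our system is the bound on the condition number, which must also hold when some rates are extremely close to $1/2$.

**Lemma 6.** *Suppose that every vertex can reach an unbalanced vertex, and that (4) has a solution $r^*\in[0,1/2]^E$. Then all Newton steps are defined, and after $O(n\log(2H))+m$ steps the error is at most $2^{-2^m}$.*

*Proof.* We have $2\le L_i(r^*)\le H$ and $r_i^*\ge1/H$. Put $x_i=1-r_i^*$, $J=G'(r^*)$ and
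$$M_{ik}=\frac{J_{ik}x_k}{x_i}=\frac{r_i^*}{x_i}\cdot\frac{c_{ik}x_k}{L_i(r^*)}.$$
The first factor is at most $1$, and the second sums to at most $1$ over $k$. Hence $M$ is substochastic, that is, $Jx\le x$. On every arc we have $M_{ik}\ge\omega$, where $\omega=1/(2H^2)$.

**The Condition Number.** Call a vertex *leaky* if its row sum in $M$ is at most $1-\omega$. We show that every unbalanced vertex $i$ is leaky or has a leaky out-neighbor.

If $b_i>\sum_kc_{ik}$, then $L_i(r^*)\ge1+\sum_kc_{ik}x_k$. The row sum of $i$ is then at most $1-1/H$.

Otherwise $b_i=\sum_kc_{ik}\ne4f_i$, and $f_i=\sum_kc_{ik}r_i^*x_k$. Suppose that $i$ and all its out-neighbors had rates at least $1/2-1/(4H)$. Then $|r_i^*x_k-1/4|\le1/(8H)$ for every out-neighbor $k$, which would give $|4f_i-b_i|\le1/2$. This is impossible for distinct integers. So one of these vertices, say $j$, has $r^*_j<1/2-1/(4H)$, and its row sum is at most $r_j^*/x_j\le2r_j^*<1-1/(2H)$.

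Every vertex therefore reaches a leaky vertex along at most $n-1$ arcs. It follows that $\|M^n\|\le1-\omega^n$ and $\|(I-M)^{-1}\|\le n\omega^{-n}$. As $1/2\le x_i\le1$, we obtain
$$\|(I-J)^{-1}\|\le K,\qquad\text{where }K=2n\omega^{-n}.$$
For $r\le r^*$ we have $L_i(r)\ge L_i(r^*)$, and hence $0\le G'(r)\le J$. Thus $(I-G'(r))^{-1}=\sum_{j\ge0}G'(r)^j$ exists, is nonnegative, and has norm at most $K$.

**The Error of a Step.** Let $r\le r^*$ and $\Delta=r^*-r$. The error after one step is
$$\Delta^+=(I-G'(r))^{-1}R,\qquad\text{where }R=G(r^*)-G(r)-G'(r)\Delta.$$
Fix $i$, and write $L=L_i(r)$ and $L^*=L_i(r^*)$. Then $L-L^*=\sum_kc_{ik}\Delta_k\ge0$, and direct calculation gives
$$R_i=\frac{f_i(L-L^*)^2}{L^2L^*},\qquad\big((J-G'(r))\Delta\big)_i=\frac{L+L^*}{L^*}\,R_i\ge2R_i.$$
In particular, $0\le R_i\le H^2\|\Delta\|^2$. Therefore
$$\Delta^+\ge0,\qquad\|\Delta^+\|\le KH^2\|\Delta\|^2.\tag{7}$$
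Moreover, if $\Delta\le\lambda x$, then
$$R\le\tfrac\lambda2(J-G'(r))x\le\tfrac\lambda2(I-G'(r))x,$$
and so $\Delta^+\le\frac\lambda2x$.

Initially $\Delta=r^*\le x$. After $\lceil\log_2(2KH^2)\rceil=O(n\log(2H))$ steps we thus have $KH^2\|\Delta\|\le1/2$. By (7), each further step replaces this quantity by at most its square. After $m$ more steps, $\|\Delta\|\le2^{-2^m}$. ∎
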